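# A k-Sample Form of Hoeffding's Theorem and Nonparametric Selection under Arbitrary Drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoeffding (1956) showed that, for a given mean, the number of successes in independent trials has its heaviest tails (at distance one or more from the mean) when the trials are identically distributed. We prove a corresponding theorem for $k$ independent samples. It concerns the event that every count in one group of samples is at least the largest remaining count minus a constant. Binomial samples minimize the probability of this event whenever their own probability exceeds an explicit threshold that does not depend on $k$.

We apply this to selecting the population with the largest average mean, when the observations are independent and bounded but their distributions change arbitrarily. For all $k$ and all sample sizes, the subset selection procedure of Gupta and Hande keeps exactly its i.i.d. guarantee if $P^*\ge 7/8$. Their indifference zone procedure keeps its guarantee, and is exactly minimax, if $P^*\ge 0.9$ and the zone has width at most half the range of the scores. Neither of these last two conditions can be dropped.

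Key Words: Selection and ranking, Least favorable configuration, Poisson binomial distribution, Minimax.

AMS subject classification: Primary 62F07, 60E15. Secondary 62G99, 62C20.

## 1 Introduction

An experimenter who compares several treatments seldom takes all the observations under the same conditions. Patients differ, machines wear, and samples are stratified. Yet exact guarantees of a correct selection are usually computed for identically distributed observations. This is so both in the indifference zone approach of Bechhofer (1954) and in the subset selection approach of Gupta (1956).

For binomial populations the two approaches were worked out by Sobel and Huyett (1957) and by Gupta and Sobel (1960). Gupta and Hande (1990) removed the binomial assumption by replacing each bounded observation with a Bernoulli variable of the same mean. The binomial tables then apply to distributions of any shape, and the resulting indifference zone procedure is minimax. Their argument still needs the observations from each population to be identically distributed. We ask whether this assumption can also be removed at no cost.

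For one sample the classical answer is due to Hoeffding (1956). Let $S$ count the successes in $n$ independent trials, and let $Y$ be binomial with the same $n$ and the same mean. Then $P(S\le m)\le P(Y\le m)$ for all integers $m\le ES-1$. Related results are in Darroch (1964), Samuels (1965) and Gleser (1975). A difference of two counts is again a shifted count, so the theorem also applies to two populations. The binomial problem with two populations is treated by Eaton and Gleser (1989).

For three or more populations this reduction is not available. The convex ordering of $S$ and $Y$ does not help either, because the chance of winning is not a concave function of a count. Work on best arm identification with changing means, such as Allesiardo, Féraud and Maillard (2016) and Abbasi-Yadkori et al. (2018), uses exponential inequalities, which do not give exact sample sizes. We know of no earlier exact comparison for $k\ge3$.

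The model is as follows. Let $X_{it}$, $1\le i\le k$, $1\le t\le n$, be independent, where $X_{it}$ comes from the population $\Pi_i$ and has an arbitrary distribution $F_{it}$. Let $g$ be a known function with $\inf g=0$ and $\sup g=1$, and put

$$p_{it}=\int g\,dF_{it},\qquad \theta_i=\frac1n\sum_{t=1}^n p_{it}.$$

The best population is the one with the largest $\theta_i$. We call this the *drift model*. Given the data, draw independent Bernoulli variables $Z_{it}$ with parameters $g(X_{it})$, and let $S_i=\sum_t Z_{it}$. Unconditionally, the $Z_{it}$ are independent with parameters $p_{it}$. Unless stated otherwise, $Y_1,\dots,Y_k$ are independent binomial variables with parameters $(n,\theta_i)$.

Our main inequality, Theorem 2.1, is

$$P\Big(\min_{i\in I}S_i+c\ge \max_{j\notin I}S_j\Big)\ \ge\ P\Big(\min_{i\in I}Y_i+c\ge \max_{j\notin I}Y_j\Big).$$

It holds for an integer $c$ whenever the right side exceeds a threshold. The threshold is below $7/8$ if $c\ge1$, or if every sample has at least one expected success and one expected failure. It decreases to $2/3$ as these quantities grow.

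Section 2 proves this inequality and a companion with a condition on means. Sections 3 and 4 treat the two approaches to selection. Section 5 gives an application and counterexamples.

## 2 Inequalities for Bernoulli Sums

A *Bernoulli sum* is an integer constant plus finitely many independent Bernoulli variables. The negative of a Bernoulli sum is again one. All integer-valued variables below are bounded, and the survival function of $X$ is $s(x)=P(X\ge x)$.

**Definition 2.1:** Let $f\ge0$ be a sequence on the integers whose support is a nonempty interval. Its *ratio* is $\rho(x)=f(x-1)/f(x)$ on the support, $0$ to the left of the support, and $+\infty$ to the right. We write $f\in\mathcal C$ if $\rho$ is nondecreasing and convex.

Monotonicity of $\rho$ is log-concavity. For the mass function of a Bernoulli sum, convexity of $\rho$ is one of the cubic inequalities of Hillion and Johnson (2016). We need to carry this property over to survival functions, minima and random tie-breaking.

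**Lemma 2.1:**

[1] The product of two members of $\mathcal C$ with intersecting supports is in $\mathcal C$.

[2] If the mass function (survival function) of $X$ is in $\mathcal C$, then so is that of $X+S$, for every independent Bernoulli sum $S$.

[3] If $s\in\mathcal C$ is a survival function and $m\ge1$, then so is

$$s^{[m]}(x)=\frac1{m+1}\sum_{i=0}^m s(x)^{m-i}s(x+1)^i .$$

**Proof:**

[1] The ratios multiply, and a product of nonnegative nondecreasing convex sequences is nondecreasing and convex.

[2] Shifts preserve $\mathcal C$, so it is enough to consider $f_1(x)=(1-\alpha)f(x)+\alpha f(x-1)$ with $0<\alpha<1$. Put $\tau=\alpha/(1-\alpha)$ and $v_x=1+\tau\rho(x)\ge1$. The ratio $\rho_1$ of $f_1$ satisfies

$$\tau\rho_1(x)=v_{x-1}(1-1/v_x),$$

so it is nondecreasing.

To check convexity at $x$ we may assume $\rho_1(x+1)<\infty$, that is, $v_x<\infty$. Put $y=v_{x-1}$ and $h=v_x-y\ge0$. Convexity of $v$ gives $v_{x-2}\ge y-h$ and $v_{x+1}\ge y+2h$. Hence the second difference of $\tau\rho_1$ at $x$ is at least the second difference of

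$$z\mapsto (z-h)(1-1/z)=z-h-1+h/z$$

over the points $y,\,y+h,\,y+2h$. This function is convex, so the second difference is nonnegative.

[3] Clearly $s^{[m]}$ is a survival function with the same support as $s$. The case $m=1$ follows from [2], so let $m\ge2$. Put

$$G(y)=\frac{1+y+\dots+y^m}{m+1},\qquad H(z)=\frac1{G(1/z)}\quad(1\le z\le\infty).$$

Both functions are increasing. If $\rho\ge1$ is the ratio of $s$, then the ratio of $s^{[m]}$ on its support is $G(\rho(x))H(\rho(x+1))$, which is nondecreasing.

We first show that

$$H''(z)+2H'(z)/z\ge0. \tag{1}$$

The left side equals $z^{-4}(1/G)''(1/z)$, so we need $GG''\le 2G'^2$ at $v=1/z$. Let $J$ have probabilities proportional to $v^i$ on $\{0,\dots,m\}$. Given $J\ge j$, the variable $J-j$ has the law of $J$ given $J\le m-j$, so its mean is at most $EJ$. Therefore

$$\tfrac12EJ(J-1)=\sum_{j\ge1}E(J-j)_+\le\sum_{j\ge1}P(J\ge j)\,EJ=(EJ)^2,$$

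which is the required inequality.

Let $\tilde G(y)=G(y)$ for $y\ge1$ and $\tilde G(y)=e^{y-1}$ for $y<1$. For $y\ge1$ we have $yG'(y)/G(y)\ge m/2\ge1$. So $\tilde G$ is increasing and convex, and $\tilde G'(y)\ge\tilde G(y)/z$ whenever $z\ge\max(y,1)$.

For $h\ge0$ let $\varphi(z)=\tilde G(z-h)H(z)$ on $z\ge1$. Away from $z=1+h$, (1) gives

$$\varphi''\ge 2\tilde G'H'+\tilde GH''\ge\tilde G\,(2H'/z+H'')\ge0.$$

At $z=1+h$ the derivative $\varphi'$ can only jump upward. Thus $\varphi$ is convex.

Now take $y=\rho(x)$ and $h=\rho(x+1)-y$, which we may assume finite. As in [2], the ratios of $s^{[m]}$ at $x-1$ and $x+1$ are at least $\varphi(y)$ and $\varphi(y+2h)$, while the ratio at $x$ equals $\varphi(y+h)$. This proves convexity. □

**Corollary 2.1:** The minimum of independent Bernoulli sums has its survival function in $\mathcal C$. If the sums are identically distributed, its mass function is also in $\mathcal C$.

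**Proof:**

Starting from a constant, [2] shows that the mass function $f$ and the survival function $s$ of a Bernoulli sum are in $\mathcal C$. Survival functions multiply under minima. The minimum of $m+1$ independent copies has mass function $(m+1)f\,s^{[m]}$. Now apply [1] and [3]. □

The next lemma locates the region where a mass function increases. Part [2] extends the rule of Darroch (1964) and Samuels (1965) for the mode of a Bernoulli sum.

**Lemma 2.2:** Let $R$ have mass function $f$ and survival function $s$.

[1] If $s\in\mathcal C$ and $f(0)>f(1)$, then $P(R\ge1)\le 2/3$.

[2] If $f\in\mathcal C$ and $ER\ge1$, then $f(0)\le f(1)$.

**Proof:**

[1] Assume $s(1)>0$. Write the ratio of $s$ as $1+w_x$, where $w_x=f(x-1)/s(x)$, and put $w=w_1>0$. Since

$$\frac1{s(1)}=\prod_{x\le1}(1+w_x)\ge1+\sum_{x\le1}w_x,$$

it suffices to show that the last sum is at least $1/2$. This is clear if $w\ge1/2$.

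Otherwise $f(1)<f(0)$ gives $w_2\le w/(1-w)$, so $w_2-w_1\le h$, where $h=w^2/(1-w)$. By convexity, $w_{1-i}\ge(w-ih)_+$ for all $i\ge0$. The trapezoid rule overestimates the integral of a convex function, so

$$\sum_{i\ge0}(w-ih)_+\ \ge\ \frac w2+\int_0^\infty(w-uh)_+\,du=\frac w2+\frac{w^2}{2h}=\frac12 .$$

[2] Interpolate the ratio $\rho$ of $f$ linearly. We have $E\rho(R)\le\sum_x f(x-1)=1$, so Jensen's inequality gives $\rho(1)\le\rho(ER)\le1$. Hence $f(0)\le f(1)$. □

We now vary one sample. Let $S$ count the successes in $n$ independent trials with parameters $p=(p_1,\dots,p_n)$. Let $X$ be integer-valued and independent of $S$, and let $\gamma$ be a nondecreasing function with values in $[0,1]$. Put

$$\Phi(p)=E\big[\gamma(X)\,1\{X+S\ge0\}\big].$$

Call $p$ *extremal* if it minimizes $\Phi$ among the vectors with the same sum, and has the least value of $\sum p_t^2$ among these minimizers. By compactness there is an extremal vector for every sum. Define

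$$P_0(\lambda)=\frac23+\frac{2}{3\,(1+\sqrt{1+4\lambda}\,)},\qquad\lambda\ge0. \tag{2}$$

This function decreases from $1$ to $2/3$, with $P_0(1)<7/8$, $P_0(2)=5/6$ and $P_0(12)=3/4$.

**Lemma 2.3:** Let $p$ be extremal.

[1] If the mass function of $X$ is in $\mathcal C$ and $E(X+S)\ge1$, then $p$ is constant.

[2] Suppose that the survival function of $X$ is in $\mathcal C$, that $p$ is not constant, and that $Q=P(X+S\ge0)>2/3$. Then, for some $1\le r\le n-1$ and $0<a<1$, exactly $r$ coordinates of $p$ equal $a$ and the others equal $1$. Let $\lambda=r(1-a)=n-ES$, and let $\nu$ be the partial derivative of $Q$ in a coordinate equal to $a$. Then $\nu>0$, and $\kappa=(1-Q)/(a\nu)$ satisfies

$$\kappa(\kappa+1)\ge\frac\lambda a,\qquad Q\le\frac23+\frac1{3(1+\kappa)}. \tag{3}$$

In particular $Q\le P_0(\lambda)$. Moreover $\lambda>n+\min X$, where $\min X$ is the least possible value of $X$.

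**Proof:**

We begin, as Hoeffding did, by moving two coordinates. Suppose that two coordinates differ, say $p_1>p_2$. Let $S'$ count the other $n-2$ trials, and put $R=X+S'+2$. With $p_1+p_2$ held fixed, $\Phi$ is a constant plus $p_1p_2\Delta$, where

$$\Delta=E\big[\gamma(X)(1\{R=0\}-1\{R=1\})\big]. \tag{4}$$

Bringing $p_1$ and $p_2$ closer raises $p_1p_2$ and lowers $\sum p_t^2$, so extremality forces $\Delta>0$. Moving them apart would then lower $\Phi$. Hence all coordinates in $(0,1)$ are equal.

Since $S'$ is unimodal, there is an $x_0$ such that $P(S'=-2-x)-P(S'=-1-x)$ is nonnegative for $x<x_0$ and nonpositive for $x\ge x_0$. As $\gamma$ is nondecreasing, $\Delta\le\gamma(x_0)[P(R=0)-P(R=1)]$. Thus, for every pair of unequal coordinates,

$$P(R=0)>P(R=1). \tag{5}$$

[1] The mass function of $R$ is in $\mathcal C$, and $ER\ge E(X+S)\ge1$. So (5) contradicts Lemma 2.2[2], and there is no unequal pair.

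[2] The survival function of $R$ is in $\mathcal C$, so (5) gives $P(R\ge1)\le2/3$. If some coordinate were $0$, we could take it as $p_2$. Then $S\le S'+1$ and $Q\le P(R\ge1)\le2/3$, contrary to assumption. So $p$ has the stated form.

Take the pair $(1,a)$ and put $q=1-a$ and $T=X+n$. Then $S=n-B$ and $S'=n-2-B'$, where $B$ and $B'$ are binomial with parameters $(r,q)$ and $(r-1,q)$, independent of $T$. We have $R=T-B'$ and $\nu=P(B'=T)$, which is positive by (5). Also

$$Q=P(R\ge1)+a\nu\le\tfrac23+a\nu,\qquad 1-Q=P(B>T)=P(B'>T)+q\nu. \tag{6}$$

We use the standard binomial identity

$$E(B-\lambda)\phi(B)=\lambda a\,E[\phi(B'+1)-\phi(B')]. \tag{7}$$

Let $b$ and $b'$ be the mass functions of $B$ and $B'$. Since $b'(x)=b(x)(r-x)/(r-\lambda)$, we have, for every integer $x$,

$$(x-\lambda)b'(x)\le(x-\lambda)b(x)=\lambda a\,[b'(x-1)-b'(x)].$$

Averaging over $x=T$ and using (5), we get

$$E[(T-\lambda)1\{B'=T\}]<0. \tag{8}$$

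In particular $\lambda>\min T=n+\min X$.

Now apply (7), conditionally on $T$, to $\phi(y)=1\{y>T\}$ and to $\phi(y)=(y-\lambda)1\{y>T\}$. By (6) and (8),

$$E[(B-\lambda)1\{B>T\}]=\lambda a\nu,$$

$$E[(B-\lambda)^21\{B>T\}]=\lambda a\Big(P(B'>T)+\nu+E[(T-\lambda)1\{B'=T\}]\Big)\le\lambda a\,(1-Q+a\nu).$$

The Cauchy–Schwarz inequality yields $\lambda a\nu^2\le(1-Q)(1-Q+a\nu)$, which is the first part of (3). The second part follows from $Q\le 2/3+(1-Q)/\kappa$. Finally, $\kappa(\kappa+1)\ge\lambda$ gives $1+\kappa\ge(1+\sqrt{1+4\lambda})/2$, so $Q\le P_0(\lambda)$. □

**Theorem 2.1:** Partition $\{1,\dots,k\}$ into nonempty sets $I$ and $J$, and let $c$ be an integer. Let $\lambda$ be the least of the numbers $n(1-\theta_i)$, $i\in I$, and $n\theta_j$, $j\in J$. Then

$$P\Big(\min_{I}S_i+c\ge\max_{J}S_j\Big)\ \ge\ P\Big(\min_{I}Y_i+c\ge\max_{J}Y_j\Big), \tag{9}$$

provided that the right side exceeds $P_0(\max(\lambda,c))$.

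**Proof:**

Write $P_0$ for the threshold. For $u\ge0$, let $W_u$ be $\lfloor u\rfloor$ plus an independent Bernoulli variable with parameter $u-\lfloor u\rfloor$. Let $L(u)$ be the minimum of

$$P\Big(\min_IS_i+c+W_u\ge\max_JS_j\Big)$$

over all arrays $(p_{it})$ with the given row averages. Let $L_0(u)$ be the value for constant rows. Then $L$ is continuous, $L_0$ is nondecreasing, and $L(u)=1$ for large $u$.

Fix $u$ and take a minimizing array with the least $\sum p_{it}^2$. If all its rows are constant, then $L(u)=L_0(u)$. Suppose that row $i$ is not constant. Exchanging successes and failures exchanges the roles of $I$ and $J$, so we may assume $i\in I$. This row is extremal for

$$X=c+W_u-\max_JS_j,\qquad \gamma(x)=P(S_l+x\ge0\text{ for all }l\in I\setminus\{i\}).$$

The survival function of $X$ is in $\mathcal C$ by Corollary 2.1 and Lemma 2.1[2], and $n+X\ge c$. By Lemma 2.3[2], either $Q\le2/3$, or else $Q\le P_0(n(1-\theta_i))$ with $n(1-\theta_i)\ge\max(\lambda,c)$. In both cases $L(u)\le Q\le P_0$.

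Thus for every $u$, either $L(u)\le P_0$ or $L(u)=L_0(u)\ge L_0(0)>P_0$. The continuous function $L$ takes the value $1$ and avoids the interval $(P_0,L_0(0))$. So the first alternative never occurs, and $L(0)=L_0(0)$. □

**Remark 2.1:** With the threshold $P_0(\lambda)$, the same proof allows unequal sample sizes and a different integer constant added to each count.

The next result has no condition on the level. Like Hoeffding's theorem, it asks for one unit of room beyond a mean.

**Theorem 2.2:** Let $\theta\ge\max_{j\ge2}\theta_j$. Let $Y_2',\dots,Y_k'$ be binomial $(n,\theta)$ variables, independent of each other and of $Y_1$, and let $M$ be their maximum. If $c$ is an integer with $n\theta_1+c\ge EM+1$, then

$$P\Big(S_1+c\ge\max_{j\ge2}S_j\Big)\ge P(Y_1+c\ge M).$$

**Proof:**

For $j\ge2$, apply Lemma 2.3[1] to $S=n-S_j$ and $X=S_1+c-n$. Take $\gamma(x)$ to be the probability that the other $k-2$ counts are all at most $x+n$. Here $E(X+S)\ge1$, because $EM\ge n\theta_j$. So replacing $S_j$ by $Y_j$ does not raise the probability.

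Do this for each $j$, and then raise each $\theta_j$ to $\theta$. Finally apply Lemma 2.3[1] to $S=S_1$ and $X=c-M$, whose mass function is in $\mathcal C$ by Corollary 2.1. □

We shall write $\mu(k,n)=\max_\theta(EM-n\theta)$. The usual bound for a maximum of sub-Gaussian variables gives $\mu(k,n)\le\sqrt{n\log(k-1)/2}$.

## 3 Indifference Zone Approach

Fix $0<d<1$. Let $\mathcal F_d$ be the set of arrays $(F_{it})$ for which the largest $\theta_i$ exceeds all the others by at least $d$. A correct selection (CS) is the selection of the best population.

**Goal:** Attain $P(CS)\ge P^*$ throughout $\mathcal F_d$ with the smallest possible $n$.

**Procedure $R_1$** (Gupta and Hande): Draw independent uniform variables $U_1,\dots,U_k$ on $(0,1)$, and select the population with the largest $S_i+U_i$.

Let $Q_1(k,n,d)$ be the binomial guarantee of Sobel and Huyett. It is the minimum of $P(CS\mid R_1)$ over $0\le\theta\le1-d$, when one count is binomial $(n,\theta+d)$ and the others are binomial $(n,\theta)$. Theorem 2.1 of Gupta and Hande (1990) concerns the members of $\mathcal F_d$ with identical distributions in each row. Over this subclass, the infimum of $P(CS)$ is $Q_1$ for $R_1$ and is at most $Q_1$ for every procedure.

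**Theorem 3.1:** Let $k\ge2$ and $n\ge1$. Assume that either

(a) $d\le1/2$ and $Q_1(k,n,d)\ge0.9$, or

(b) $nd\ge\mu(k,n)+2$.

Then, with the supremum taken over all selection procedures based on the $kn$ observations,

$$\inf_{\mathcal F_d}P(CS\mid R_1)=\sup_R\,\inf_{\mathcal F_d}P(CS\mid R)=Q_1(k,n,d).$$

**Proof:**

By the result just quoted, it suffices to prove $P(CS\mid R_1)\ge Q_1$ on $\mathcal F_d$. Let $\Pi_1$ be the best population, and call the others its rivals.

*Step 1: $nd\ge3/2$.* This is clear under (b). Assume (a) and suppose that $nd<3/2$. Keeping only one rival and taking the parameters $(1\pm d)/2$, we get $Q_1\le P(N\ge n+\zeta)$. Here $N$ is binomial $(2n,(1+d)/2)$ and $\zeta$ is an independent Bernoulli $(1/2)$ variable. For $n=1$ and $n=2$ this probability is at most $3/4$ and $27/32$.

For $n\ge3$, raise the mean of $N$ to $n+3/2$. By Lemma 2.3[1] with $X=-n-\zeta$, the probability does not fall if $N$ is replaced by any other count of $2n$ trials with this mean. Use $n-3$ sure successes, $n-3$ sure failures, and six trials with parameter $3/4$. This gives $Q_1\le459/512<0.9$, a contradiction.

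*Step 2: the rivals may be taken binomial.* Fix $j\ge2$ and put $V=S_1-1\{U_1<U_j\}$, which is a Bernoulli sum. Then $\Pi_1$ beats $\Pi_j$ exactly when $S_j\le V$, so

$$P(CS\mid R_1)=E[\gamma(V)1\{S_j\le V\}],$$

where $\gamma(v)$ is the probability, given $V=v$, that $\Pi_1$ beats the other rivals.

Given $V=v$, the law of $S_1+U_1$ is a mixture of the laws of $v+\max(U,U')$ and $v+1+\min(U,U')$, with $U,U'$ independent uniforms. Such mixtures increase stochastically with $v$, whatever their weights. So $\gamma$ is nondecreasing.

Also $E(V-S_j)\ge nd-1/2\ge1$. Lemma 2.3[1], with $S=n-S_j$ and $X=V-n$, shows that replacing $S_j$ by $Y_j$ does not raise $P(CS)$. We do this for each rival, and then raise every rival's parameter to $\theta=\theta_1-d$.

*Step 3: case (b).* Condition on $U_1$. A correct selection is the event $X+S_1\ge0$, where

$$X=-\max_{j\ge2}\big(Y_j+1\{U_j>U_1\}\big).$$

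The conditional mass function of $X$ is in $\mathcal C$ by Corollary 2.1. The conditional mean of $X+S_1$ is at least $nd-\mu(k,n)-1\ge1$. By Lemma 2.3[1] we may replace $S_1$ by $Y_1$, and so $P(CS)\ge Q_1$.

*Step 4: case (a).* Let $s$ be the survival function of $-Y_2$. With a count of $y$, the population $\Pi_1$ wins with probability

$$\int_0^1\big[P(Y_2<y)+vP(Y_2=y)\big]^{k-1}dv=s^{[k-1]}(-y).$$

Let $X_0$ be an independent variable with survival function $s^{[k-1]}$. Add to $S_1$ the bonus $W_u$ from the proof of Theorem 2.1. Then $\Pi_1$ wins with probability

$$Q=P(X_0+W_u+S_1\ge0),$$

and the survival function of $X_0+W_u$ is in $\mathcal C$ by Lemma 2.1.

Let $L(u)$ be the minimum of $Q$ over all $p\in[0,1]^n$ with average $\theta_1\ge d$, the rivals having parameter $\theta=\theta_1-d$. Let $L_0(u)$ be the minimum over constant $p$. Then $L$ is continuous, $L(u)=1$ for large $u$, and $L_0(u)\ge L_0(0)=Q_1\ge0.9$.

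Fix $u$ and take a minimizer with the least $\sum p_t^2$. Suppose that it is not constant and that $Q>2/3$. Then Lemma 2.3[2] applies, and we use its notation. Since the average of $p$ is now free to vary, we obtain the further inequality

$$1-Q\ge\theta\nu. \tag{10}$$

To prove (10), assume $\theta>0$. Lower one coordinate equal to $a$ by $n\epsilon$, which lowers $\theta$ by $\epsilon$. Minimality gives $-\partial Q/\partial\theta\ge n\nu$. By the formula of Russo (1981), $-\theta\,\partial Q/\partial\theta$ is the expected number of rival successes whose change to a failure would turn a loss for $\Pi_1$ into a win. Such successes exist only when exactly one rival beats $\Pi_1$, and they all belong to that rival. Hence $-\theta\,\partial Q/\partial\theta\le n(1-Q)$, and (10) follows.

Since $d\le1/2$ and $n\ge r+1$, we have $\theta=1-d-\lambda/n\ge\frac12-\frac{\lambda}{r+1}$. Using (10), then $a=1-\lambda/r$, and then (3), we get

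$$\kappa\ge\frac\theta a\ge\frac12-\frac\lambda a\cdot\frac{r-1}{2r(r+1)}\ge\frac12-\frac{\kappa(\kappa+1)}{12}.$$

The last step also uses $(r-2)(r-3)\ge0$. Thus $\kappa^2+13\kappa\ge6$, so $\kappa>0.44$, and (3) gives $Q<0.899$.

We have shown that, for every $u$, either $L(u)<0.899$ or $L(u)=L_0(u)\ge0.9$. By continuity the second alternative always holds. Hence $L(0)=Q_1$. □

**Remark 3.1:** If $P^*\ge0.9$ and $d\le1/2$, the smallest sample size that attains the goal in the drift model is therefore exactly the binomial one. For $k=10$, $d=0.1$ and $P^*=0.9$, the normal approximation puts it at about 222. The bound $(k-1)e^{-nd^2}$ from Hoeffding (1963) requires 450.

**Remark 3.2:** Under (a) or (b), and with no restriction on the array, $R_1$ selects a population with $\theta_i>\max_j\theta_j-d$ with probability at least $Q_1$. It is enough that the best population beat all those at distance $d$ or more. The theorem bounds this probability once fictitious rivals are added to restore the number $k$.

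## 4 Subset Selection Approach

Let $\mathcal F$ be the set of all arrays $(F_{it})$. If several populations have the largest $\theta_i$, one of them is designated as the best. A correct selection now means that the best population is retained.

**Goal:** Attain $P(CS)\ge P^*$ throughout $\mathcal F$.

**Procedure $R_s$** (Gupta and Hande): For a fixed integer $c\ge0$, retain $\Pi_i$ if $S_i\ge\max_jS_j-c$.

Let $Q_s(k,n,c)$ be the binomial guarantee of Gupta and Sobel. It is the minimum over $\theta$ of $P(Y_1+c\ge\max_jY_j)$, when all the parameters equal $\theta$.

**Theorem 4.1:** Let $k\ge2$ and $n\ge1$. If $Q_s(k,n,c)>P_0(c)$, or if $c\ge\mu(k,n)+1$, then

$$\inf_{\mathcal F}P(CS\mid R_s)=Q_s(k,n,c).$$

In particular, this holds whenever $Q_s\ge7/8$. It also holds whenever $Q_s\ge3/4$ and $c\ge13$.

**Proof:**

Arrays with identical distributions in each row show that the infimum is at most $Q_s$. For the reverse inequality, let $\Pi_1$ be the best population. By monotonicity in $\theta_2,\dots,\theta_k$, the binomial probability $P(Y_1+c\ge\max_{j\ge2}Y_j)$ is at least $Q_s$.

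If $Q_s>P_0(c)$, Theorem 2.1 with $I=\{1\}$ gives $P(CS\mid R_s)\ge Q_s$. If $c\ge\mu(k,n)+1$, Theorem 2.2 with $\theta=\theta_1$ gives the same bound.

For $c=0$, taking $\theta=1/2$ and keeping one rival shows that $Q_s\le\frac12+\frac12\binom{2n}{n}4^{-n}\le3/4$. So $Q_s\ge7/8$ forces $c\ge1$, and then $P_0(c)<7/8$. Finally, $P_0(13)<3/4$. □

**Remark 4.1:** There are non-randomized versions of both procedures. For $R_1$, select the population with the largest conditional probability of selection given the data, breaking ties by index. For $R_s$, retain each population whose conditional probability of retention is at least $1/2$, and retain all of them if there is none.

In both cases an error can occur only when the randomized rule has conditional error probability at least $1/2$. By Markov's inequality, the guarantees of Theorems 3.1 and 4.1 become $2Q_1-1$ and $2Q_s-1$. For $R_1$ this is the argument of Theorem 2.3 of Gupta and Hande (1990).

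## 5 Applications and Examples

Our lower bounds depend only on the laws of the independent counts $S_i$. They therefore cover some designs with dependent observations.

**Example 5.1:** Let a population consist of $N$ units with scores $g_1,\dots,g_N$ in $[0,1]$, and sample $n$ units without replacement. The generating function of the count is

$$\binom Nn^{-1}e_n(1-g_1+g_1z,\ \dots,\ 1-g_N+g_Nz),$$

where $e_n$ is the elementary symmetric polynomial. This polynomial does not vanish when all its arguments lie in the open upper half-plane; see Borcea, Brändén and Liggett (2009). So the generating function has only real zeros when all the scores are positive, and by a limit in general.

It therefore factors into $n$ Bernoulli factors, and the count has the law of a sum of $n$ independent trials. The guarantees of Sections 3 and 4 thus hold, under the same conditions, for independent samples without replacement. By taking products, they also hold for stratified samples with proportional allocation.

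The remaining examples show that conditions of the kind we imposed are needed.

**Example 5.2:** In Theorem 2.1 take $k=2$, $I=\{1\}$ and $\theta_2=1$, so that the event is $S_1\ge n-c$.

If $c=0$, $0<\lambda<1$ and $n\ge2$, the binomial probability $(1-\lambda/n)^n$ exceeds the value $1-\lambda$ given by a single uncertain trial. So any threshold depending only on $\max(\lambda,c)$ must tend to $1$ as $\lambda\to0$.

If instead $n=2c+2$ and $\theta_1=1/2$, the binomial probability tends to $1/2$ as $c\to\infty$, while the constant count $c+1$ gives $0$. So the limit $2/3$ in (2) cannot be replaced by a number below $1/2$.

**Example 5.3:** Let $k=n=2$ and $d=1/6$. Direct minimization gives

$$Q_1=\tfrac12+\tfrac14(3d-d^3)=539/864>0.6238.$$

The rows $(1,4/9)$ and $(5/9,5/9)$ have averages differing by $1/6$, and they give $P(CS\mid R_1)=454/729<0.6228$. So $0.9$ cannot be replaced by $0.62$ in Theorem 3.1(a).

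**Example 5.4:** The restriction on $d$ in Theorem 3.1(a) cannot be dropped, however high the level. Fix a large $n$, put $d=1-\epsilon$ and $k-1=\lfloor\epsilon^{1-n}\rfloor$, and let $\epsilon\to0$. In the definition of $Q_1$, write $\theta=\epsilon y$ with $0\le y\le1$.

The best population has one failure with probability $n\epsilon(1-y)+O(\epsilon^2)$, and more than one with probability $O(\epsilon^2)$. The expected number of rivals with no failure is $\epsilon y^n+o(\epsilon)$. The number of rivals with one failure is asymptotically Poisson with mean $z=ny^{n-1}$. So the error probability is $\epsilon h(y)+o(\epsilon)$, uniformly in $y$, where

$$h(y)=n(1-y)A(z)+\frac{y^n}2,\qquad A(z)=1-\frac{1-e^{-z}}z,\qquad A(0)=0.$$

As $n\to\infty$, the value of $h$ at $z=\log n$ is $(1-o(1))\log n$. Wherever $A(z)\le1/2$, the bounds $n(1-y)\le\frac n{n-1}\log(n/z)$ and $A(z)\le z/2$ give $h\le(\frac12+o(1))\log n$. Also $h(1)=1/2$. Hence, for large fixed $n$, every maximizer of $h$ has $y<1$ and $A(z)>1/2$.

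For small $\epsilon$, the least favorable binomial configuration lies near such a maximizer. There the coefficient $\Delta$ in (4), for two trials of the best population, is at least $2A(z)-1-o(1)>0$. Moving these two parameters apart lowers $P(CS)$ below $Q_1$, although $Q_1\to1$.

We have not determined the best possible thresholds in Theorems 2.1, 3.1 and 4.1.
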